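# RootAugment: Sample-Aware Data Augmentation with Minimax Guarantees under Approximate Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing more transformations makes augmented data more diverse, but each transformation may corrupt the label. We study how far sample-aware policies can ease this conflict in classification on a finite input space, assuming that the data distribution is approximately invariant under single transformations. We construct a policy that accepts or rejects up to $T$ sampled transformations without using labels. Its diversity guarantee matches that of $T$ unweighted steps. Its distortion of the data is bounded by order $\sqrt{\Lambda T}$ instead of $T$, where $\Lambda$ is the logarithm of the orbit size. Fix the number of labels and any class of task networks. If some learner with outputs in the class has worst-case excess error $\delta$, then minimizing the augmented training error at a suitable depth gives excess error $O(\sqrt{\Lambda\delta})$ from the same number of samples. No policy fixed in advance improves the exponent of $\delta$ or the dependence on $\Lambda$. We also construct tasks that our policy learns from a constant number of samples, while every dataset-level policy of up to exponential depth still fails with exponentially many. The policy is computed in time polynomial in the depth and the orbit size.

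## Introduction

Data augmentation trains a model on transformed copies of its training samples. Most automated methods choose one distribution of transformations for the whole dataset (Cubuk et al. 2019, 2020). MetaAugment (Zhou et al. 2021) argued that the choice should depend on the sample, because an operation that is harmless for one image can destroy the label of another. That work reports two findings which its convergence analysis does not address. Sample-aware policies outperform dataset-level ones, and a policy learned with one architecture transfers to others.

These findings raise three questions. How much can sample-awareness gain? Can one policy serve all task networks? Could another learning algorithm exploit an approximate invariance much better than augmentation does?

The main obstacle is accumulating error. Suppose one random transformation changes the data distribution by $\epsilon$ in total variation. A composition of $T$ transformations makes the augmented data invariant up to order $T^{-1/2}$, ignoring logarithms, but it may distort the distribution by $T\epsilon$. Diversity thus improves with the square root of the depth, while noise grows linearly.

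We show that sample-dependent weights remove this mismatch. Our policy, RootAugment, assigns each input a feature vector and tends to reject transformations that move the features far. Both effects then scale with $\sqrt T$, for all labelings simultaneously. Throughout, the input space is finite and the augmented training error is minimized exactly.

Our contributions are the following.

1) We give an explicit label-free policy whose distortion is at most $\sqrt{2\Lambda T}\,\epsilon$, with no curvature, expansion or group assumption (Theorem 1).

2) For every class of task networks, we bound the excess error under this policy by the minimax error of learners with outputs in that class (Theorem 2). Only the depth depends on the class. The square root and the factor $\Lambda$ in the bound are unavoidable for policies fixed in advance (Theorem 4).

3) We prove an exponential separation in sample size from dataset-level policies on a synthetic task. It holds even if those policies are tuned with full knowledge of the data distribution and have exponential depth (Theorem 3).

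## Related Work

**Theory of Data Augmentation.** The closest work is Chen, Dobriban, and Lee (2020). They model invariance as approximate equality in distribution and prove a bias–variance trade-off for averaging over a group. Bouyahia, LeBlanc, and Marchand (2026) give information-theoretic bounds for a given augmentation. Tahmasebi, Weber, and Jegelka (2026) show that a small random subset of a symmetry group can retain the minimax rates of full augmentation.

Shao, Montasser, and Blum (2022) assume exactly invariant labels and an arbitrary input law, and show that augmentation can be suboptimal in that different model. HaoChen et al. (2021) allow label-changing augmentations, and their error bound is quadratic in an inverse conductance. Sample-dependent policies are learned empirically by Zhou et al. (2021) and Miao et al. (2023). We know of no earlier policy with a minimax comparison for arbitrary classes under approximate invariance.

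**Reweighted Diffusion.** Under nonnegative curvature, the heat semigroup satisfies analogues of the two estimates in Theorem 1 (Ledoux 1994; Klartag et al. 2016). On a general $n$-vertex graph, our two estimates have a trade-off between $\sqrt{\log n}$ and $\log n$. These orders are familiar from expander flows (Arora, Rao, and Vazirani 2009), and from expander decomposition and oblivious routing (Kannan, Vempala, and Vetta 2004; Räcke 2008).

We use none of those results, but we borrow several ideas. Weights that are inversely proportional to differences come from total variation denoising (Rudin, Osher, and Fatemi 1992). Bounding the distance between neighboring walks by entropy increments is the entropy method, as in Benjamini et al. (2015). The target $\sqrt{T\log n}$ was suggested by Markov type (Naor et al. 2006).

## Methodology

### Sample-Aware Data Augmentation

Let $\mathcal X$ be a finite input space, such as a set of quantized images, and let there be $c\ge2$ labels. A transformation sampler draws a random map $\mathcal T:\mathcal X\to\mathcal X$. Fix a reference law $q>0$ on $\mathcal X$. For $a\ne b$, put

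$$F(a,b)=q(a)\Pr[\mathcal Ta=b],\qquad W(a,b)=\min\{F(a,b),F(b,a)\},$$

and let $W(a,a)=0$. Thus $W$ counts only moves that the sampler can also reverse. The connected components of $W$ are called *orbits*. Define

$$\Lambda=\max\Big\{1,\ \max_x\log\frac{q(\mathrm{orb}(x))}{q(x)}\Big\}.$$

For uniform $q$, the inner maximum is the logarithm of the largest orbit size.

For a distribution $D$ of labeled inputs, write $u_y(x)=D(x,y)/q(x)$. Its *invariance defect* is

$$V(D)=\sum_yV(u_y),\qquad V(u)=\frac12\sum_{a,b}W(a,b)\,|u(a)-u(b)|.$$

Always $V(D)\le1$. The definition covers two standard cases.

- **(i) Invariance in distribution.** Suppose $q$ is uniform and $\mathcal T$ is a bijection with the same law as its inverse. Then $V(D)=\mathbb E\,d_{TV}(D,\mathcal TD)$.
- **(ii) Label preservation.** Suppose the input law is $q$ and $y=f(x)$. Then $V(D)\le\Pr[f(\mathcal Tx)\ne f(x)]$.

A *policy* is a Markov kernel $A$ on $\mathcal X$. It replaces $(x,y)$ by $(z,y)$ with $z\sim A(x,\cdot)$, and $DA$ denotes the resulting law. A *dataset-level policy of depth $\ell$* draws a sequence of at most $\ell$ transformations independently of $x$ and applies them in order. The sequence may have any distribution.

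A task network $h$ maps each input to a probability vector on the labels, and $\mathrm{err}_D(h)=1-\mathbb E_D\,h_y(x)$. Hard classifiers are a special case. Let $\mathcal H$ be any nonempty closed class of such maps. Given $N$ independent samples from $D$, training returns

$$\hat h\in\arg\max_{h\in\mathcal H}\sum_{i=1}^Ng_h(x_i,y_i),\qquad g_h(x,y)=\sum_zA(x,z)h_y(z).$$

Its excess error is $\mathcal E_N(A,D)=\mathbb E\,\mathrm{err}_D(\hat h)-\min_{\mathcal H}\mathrm{err}_D$. All results hold for every way of breaking ties.

The benchmark is the minimax excess error

$$\mathfrak M_N(\rho)=\inf_{\tilde h}\ \sup_{D:\,V(D)\le\rho}\Big(\mathbb E\,\mathrm{err}_D(\tilde h)-\min_{\mathcal H}\mathrm{err}_D\Big).$$

The infimum is over all randomized learners that use $N$ samples and output a member of $\mathcal H$. They may know $q$, $W$ and $\rho$, and they have unlimited computation. In particular, a method that learns its policy on $m$ additional validation samples is subject to $\mathfrak M_{N+m}$.

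### Proposed RootAugment Algorithm

As in MetaAugment, we combine a dataset-level sampler with feature-dependent weights. Here the feature $\mu_t^a$ of an input $a$ is a probability vector on its orbit, and the weights are acceptance probabilities.

**Algorithm 1: RootAugment with depth $T\ge1$**

1. Set $\theta=\sqrt{2\Lambda/T}$, and let $\mu_0^a$ be the point mass at $a$.
2. For $t=0,\dots,T-1$, compute
$$G_t(a,b)=d_{TV}(\mu_t^a,\mu_t^b),\qquad P_t(a,b)=\tfrac12\min\{1,\theta/G_t(a,b)\}.$$
Set $K_t(a,b)=W(a,b)P_t(a,b)/q(a)$ for $b\ne a$, and put the remaining mass on $K_t(a,a)$. Then update
$$\mu_{t+1}^a=\sum_bK_t(a,b)\,\mu_t^b.$$
3. To augment $x$, draw $\tau$ uniformly from $\{1,\dots,T\}$. Starting at $x$, take steps from $K_{T-1},K_{T-2},\dots,K_\tau$ in that order. Take no step if $\tau=T$.

Call this policy $A_T$, and let $A_0$ be the identity. A step of $K_t$ samples $b=\mathcal Ta$ and accepts it with probability $P_t(a,b)W(a,b)/F(a,b)$. On an orbit with $n$ inputs and $E$ connected pairs, the computation takes $O(TnE)$ operations. It uses neither labels nor the task network.

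### Risk Analysis

All proofs are in the Appendix. Let $\bar u_y(x)$ be the $q$-average of $u_y$ over the orbit of $x$, and set

$$I(D)=\sum_y\mathbb E_q\big[u_y\log(u_y/\bar u_y)\big].$$

Since $u_y/\bar u_y\le e^\Lambda$, we always have $I(D)\le\Lambda$. If the input law is $q$, then $I(D)$ is the mutual information between input and label given the orbit, so $I(D)\le\log c$.

**Theorem 1.** *For every $T\ge1$ and every distribution $D$,*

$$d_{TV}(D,DA_T)\le\sqrt{2\Lambda T}\;V(D),\tag{1}$$

$$V(DA_T)\le2\sqrt{I(D)/T}.\tag{2}$$

Inequality (1) controls noise. In case (ii), it bounds the fraction of augmented samples whose label is wrong. Inequality (2) expresses diversity: augmented data is nearly invariant, however concentrated the original data was.

For comparison, take constant weights $P_t\equiv1/2$, which give a dataset-level policy in case (i). The same proof then gives the bounds

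$$T\,V(D)/2\qquad\text{and}\qquad\sqrt{2I(D)/T}\tag{3}$$

in place of (1) and (2).

**Theorem 2.** *Let $\mathcal H$ be any class as above and let $N\ge1$.*

*(a) For every $T\ge1$ and every $D$, with $\rho=2\sqrt{\Lambda/T}$,*

$$\mathcal E_N(A_T,D)\le16(c-1)\,\mathfrak M_N(\rho)+\frac{6\Lambda\,V(D)}{\rho}.$$

*(b) For every $\epsilon>0$, there is a depth $T\ge0$ such that*

$$\sup_{V(D)\le\epsilon}\mathcal E_N(A_T,D)\le24\sqrt{(c-1)\,\Lambda\,\mathfrak M_N(\epsilon)}.$$

With constant weights, the last term in (a) would have order $\Lambda V(D)/\rho^2$. Sample-awareness makes this quadratic loss linear.

Theorem 2 is also a transfer guarantee. The same family $(A_T)$ works for every architecture, and only one integer has to be tuned. Selecting among $k\ge2$ depths on $m$ validation samples adds $O(\sqrt{\log k/m})$ to the error.

## Comparison Results

All examples in this section have two labels and belong to case (i). The letter $C$ denotes a sufficiently large absolute constant.

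### Results on Dataset-Level Policies

The next result shows that no choice of dataset-level policy recovers Theorem 2, even when the input law is exactly invariant.

**Theorem 3.** *For every large integer $r$, there are a transformation sampler with $\Lambda=O(r\log r)$, a class $\mathcal H$, and a distribution $D$ with uniform inputs and $V(D)\le r^{-5}$, such that:*

*(a) RootAugment with $T=r^8$ has*
$$\mathcal E_N(A_T,D)=O\big(N^{-1/2}+\sqrt{\log r/r}\big).$$

*(b) Every dataset-level policy $A$ of depth $2^r$ has $\mathcal E_N(A,D)\ge1/12$ whenever $C\le N\le2^r/C$.*

The policy in (b) may depend on $D$, $\mathcal H$ and $N$. Thus an unlimited validation set would not help a dataset-level search. The construction is synthetic and uses a very large set of transformations.

### Ablation Studies

We now show that the losses in Theorems 1 and 2 cannot be removed. Here a policy is any kernel fixed before $D$ is chosen. It may depend on $\mathcal H$, $N$ and the defect level.

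**Theorem 4.** *Let $r$ be a large odd integer and $k$ a large integer. In (a) and (b), $\mathcal X=\{\pm1\}^r$ and $\mathcal T$ flips a uniformly chosen coordinate, so $\Lambda=r\log2$.*

*(a) Suppose $d_{TV}(D,DA)\le(r/4)V(D)$ for all $D$ with uniform inputs. Then some such $D$ has $V(DA)\ge1/\sqrt{8r}$.*

*(b) For $N=r^3$, there is a class with $\mathfrak M_N(\rho)=O(\rho+1/r)$ for all $\rho$, on which every policy has*
$$\sup_{V(D)\le1/r}\mathcal E_N(A,D)\ge1/12.$$

*(c) There are a sampler with $\Lambda=O(\log k)$, a class, and values $N,\epsilon$ with $\mathfrak M_N(\epsilon)=O(k^{-2})$, on which every policy has*
$$\sup_{V(D)\le\epsilon}\mathcal E_N(A,D)\ge\frac1{64k}.$$

Taking $T=Cr$ in (a) shows that $\Lambda$ cannot be replaced by $o(\Lambda)$ in (1) while keeping (2). Part (b) shows the same for both parts of Theorem 2. Part (c) shows that the exponent $1/2$ in Theorem 2(b) cannot be increased, even at the cost of any fixed power of $\Lambda$.

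## Conclusions

Sample-aware weights make the distortion of a deep augmentation policy grow at most with the square root of its depth. One family of policies is therefore comparable to the minimax learner for every class of task networks, while dataset-level policies can be exponentially worse.

The guarantees concern exact minimization of classification error under approximate invariance. They do not cover gradient training or MetaAugment's bilevel updates, and we report no experiments. RootAugment stores features over whole orbits, so image-scale use would require compressing them. Whether a small policy network can do this without losing the guarantees remains open.

## Appendix

### A. Useful Lemmas

Let $\phi(s)=s\log s$, with the conventions $\phi(0)=0$ and $0/0=0$. We use the standard fact that selecting among $k\ge2$ networks by training error has expected excess error $O(\sqrt{\log k/N})$ relative to the best of them.

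**Lemma 1.** *If $K$ is a Markov kernel with $K(a,a)\ge1/2$ and $v\ge0$, then*

$$\phi(Kv(a))\le K\phi(v)(a)-\frac12\sum_bK(a,b)\frac{(v(a)-v(b))^2}{v(a)+v(b)}.$$

*Proof.* For $|s|\le1$, the Taylor series gives $\phi(1+s)+\phi(1-s)\ge s^2$. Rescaling yields

$$\phi\Big(\frac{s+s'}2\Big)\le\frac{\phi(s)+\phi(s')}2-\frac{(s-s')^2}{4(s+s')}\qquad(s,s'\ge0).$$

Write $Kv(a)$ as the convex combination

$$(2K(a,a)-1)\,v(a)+\sum_{b\ne a}2K(a,b)\,\frac{v(a)+v(b)}2.$$

Apply Jensen's inequality, and then the previous bound to each midpoint. ∎

For a policy $A$ and independent uniform signs $\sigma_i$, define

$$\mathcal R_N=\max_{(x_i,y_i)_{i\le N}}\mathbb E\max_{h\in\mathcal H}\sum_{i=1}^N\sigma_i\,g_h(x_i,y_i).$$

The next lemma adapts the random-label argument relating Rademacher complexity to minimax error (see Sridharan 2012). Its new step is to pass the hard distributions through the policy.

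**Lemma 2.** *If $V(DA)\le\rho$ for every $D$, then for every $\epsilon>0$,*

$$\mathcal R_N/N\le8(c-1)\max\{1,\rho/\epsilon\}\,\mathfrak M_N(\epsilon).$$

*Proof.* Let $(x_i,y_i)$ attain $\mathcal R_N$, and let $\nu$ be the uniform law on labels. Draw independent uniform signs $\sigma_{ij}$ for $(i,j)\in[N]\times[8]$. Let $D_\sigma$ pick $(i,j)$ uniformly and output $x_i$ with a label drawn from

$$\nu+\frac{\sigma_{ij}}{c-1}\,(\delta_{y_i}-\nu).$$

This is a probability vector for either sign. With $\lambda=\min\{1,\epsilon/\rho\}$, set

$$D'_\sigma=(1-\lambda)\,q\otimes\nu+\lambda D_\sigma A.$$

Then $V(D'_\sigma)=\lambda V(D_\sigma A)\le\epsilon$. Since $\sum_yg_h(x,y)=1$, the excess error of $h$ under $D'_\sigma$ equals

$$\frac{\lambda}{8(c-1)N}\Big(\max_{h'}Z(h')-Z(h)\Big),\qquad Z(h)=\sum_{i,j}\sigma_{ij}\,g_h(x_i,y_i).$$

The sums $\sum_j\sigma_{ij}$ are independent and symmetric, with mean absolute value $35/16>2$. Jensen's inequality over their absolute values gives $\mathbb E\max_hZ(h)\ge2\mathcal R_N$.

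A sample of size $N$ uses a set $U$ of at most $N$ pairs $(i,j)$, and $U$ is independent of $\sigma$. Given $U$ and its signs, a learner's output $\tilde h$ is independent of the other signs. Hence

$$\mathbb EZ(\tilde h)\le\mathbb E\max_h\sum_{(i,j)\in U}\sigma_{ij}\,g_h(x_i,y_i)\le\mathcal R_N.$$

The last step holds because adding terms with independent signs cannot decrease the expected maximum. Every learner therefore has average excess error at least $\lambda\mathcal R_N/(8(c-1)N)$. ∎

For labels $\pm1$, identify a network with its mean prediction $h(x)\in[-1,1]$. Its error is then $(1-\mathbb E[yh(x)])/2$. For a balanced function $f:\mathcal X\to\{\pm1\}$, let $D_f$ have uniform inputs and

$$\mathbb E[y\mid x]=\frac{1+2f(x)}3.$$

In case (i), $V(D_f)=\frac23\Pr[f(\mathcal Tx)\ne f(x)]$. Given sets $B(x)\subseteq\mathcal X$, a *memorizer* is a function $\sum_{i\le N}y_i\mathbf 1_{B(x_i)}$ clipped to $[-1,1]$.

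**Lemma 3.** *Let $q$ be uniform, and suppose $q\{x:z\in B(x)\}\le\lambda$ for all $z$. Let $\mathcal H$ contain $f$, the constant $1$, and all memorizers. Suppose every member other than $f$ has $\mathbb E_{D_f}[yh(x)]\le1/3$.*

*For $(x,y)\sim D_f$ and $z\sim A(x,\cdot)$, put $\beta=\Pr[z\in B(x)]$. If*

$$\mathbb E[yf(z)]\le\tfrac23\big(\beta+\tfrac1{20}\big),\tag{4}$$

*then $\mathcal E_N(A,D_f)\ge1/12$ for $C\le N\le1/(C\lambda)$.*

*Proof.* Since $\max\{\beta,1/3\}\ge2\beta/3+1/9$, condition (4) gives

$$\mathbb E[yf(z)]\le\max\{\beta,1/3\}-7/90.$$

The augmented training correlations of $f$ and of the constant $1$ are averages of $N$ independent bounded variables. Their means are $\mathbb E[yf(z)]$ and $1/3$. The memorizer $h$ built from the training sample satisfies

$$y_ih(z)\ge\mathbf 1_{B(x_i)}(z)-2\sum_{j\ne i}\mathbf 1_{B(x_j)}(z).$$

Average this over $z\sim A(x_i,\cdot)$ and over $i$. The first term becomes an average of independent bounded variables with mean $\beta$. The subtracted term has expectation at most $2N\lambda$.

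By the Chebyshev and Markov inequalities, with probability at least $1/2$, all three averages are within $1/50$ of their means and the subtracted term is below $1/50$. Since $3/50<7/90$, training then does not return $f$. As $f$ has correlation $2/3$ under $D_f$, any other output has excess error at least $1/6$. ∎

### B. Proof of Theorem 1

Each $K_t$ is reversible with respect to $q$, preserves orbits, and has $K_t(a,a)\ge1/2$. Let $X_T\sim q$, and draw $X_t\sim K_t(X_{t+1},\cdot)$ for $t=T-1,\dots,0$. Every $X_t$ has law $q$. The conditional law of $X_0$ given $X_t=a$ is $\mu_t^a$, and $A_T$ maps $X_T$ to $X_\tau$.

**Distortion.** For a function $u$, put

$$e_t=\mathbb E|u(X_t)-u(X_0)|=\sum_{a,x}q(a)\,\mu_t^a(x)\,|u(a)-u(x)|.$$

Substitute the feature update and symmetrize in $a,b$. This gives

$$e_{t+1}-e_t=\frac12\sum_{a,b}W(a,b)P_t(a,b)\sum_x\big(\mu_t^b(x)-\mu_t^a(x)\big)\big(|u(a)-u(x)|-|u(b)-u(x)|\big).$$

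The inner sum is at most $2G_t(a,b)|u(a)-u(b)|$, and $2P_tG_t\le\theta$. Therefore $e_{t+1}-e_t\le\theta V(u)$. Since $e_0=0$, the triangle inequality through $X_0$ gives

$$\mathbb E|u(X_T)-u(X_\tau)|\le2T\theta\,V(u).$$

The densities of $DA_T$ are $u'_y(z)=\mathbb E[u_y(X_T)\mid X_\tau=z]$. By Jensen's inequality,

$$d_{TV}(D,DA_T)\le\frac12\sum_y\mathbb E|u_y(X_T)-u_y(X_\tau)|\le T\theta\,V(D).$$

This is (1).

**Entropy of the data.** Set $v_T^y=u_y$ and $v_t^y=K_tv_{t+1}^y$. Reversibility gives $u'_y=T^{-1}\sum_{t=0}^{T-1}v_{t+1}^y$. Apply Lemma 1 to $v_{t+1}^y$, integrate against $q$, and sum over $t$ and $y$:

$$\sum_{t,y,a,b}W(a,b)P_t(a,b)\frac{\big(v_{t+1}^y(a)-v_{t+1}^y(b)\big)^2}{v_{t+1}^y(a)+v_{t+1}^y(b)}\le2\sum_y\mathbb E_q\big[\phi(u_y)-\phi(v_0^y)\big]\le2I(D).\tag{5}$$

The last step uses Jensen's inequality on each orbit, where $v_0^y$ has mean $\bar u_y$.

**Entropy of the features.** Let $q_a$ be $q$ conditioned on the orbit of $a$, and put $\Phi_t(a)=\mathrm{KL}(\mu_t^a\,\|\,q_a)$. Then $\Phi_t\ge0$ and $\Phi_0\le\Lambda$.

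For each $x$, apply Lemma 1 on the orbit of $x$ to the function $a\mapsto\mu_t^a(x)/q_x(x)$. Multiply by $q_x(x)$ and sum over $x$ in that orbit. Cauchy–Schwarz gives

$$\sum_x\frac{(\mu_t^a(x)-\mu_t^b(x))^2}{\mu_t^a(x)+\mu_t^b(x)}\ge2G_t(a,b)^2,$$

so we obtain

$$\Phi_{t+1}(a)\le K_t\Phi_t(a)-\sum_bK_t(a,b)\,G_t(a,b)^2.$$

Let $w_t=\sum_yv_t^y$, so that $\mathbb E_qw_t=1$. Multiply the last inequality by $q(a)w_{t+1}(a)$ and sum over $a$. Reversibility gives $\mathbb E_q[w_{t+1}K_t\Phi_t]=\mathbb E_q[w_t\Phi_t]$, so the sum over $t$ telescopes:

$$\sum_{t,a,b}W(a,b)P_t(a,b)\,G_t(a,b)^2\,w_{t+1}(a)\le\mathbb E_q[w_0\Phi_0]\le\Lambda.$$

The definition of $P_t$ implies $1/P_t\le2+4P_tG_t^2/\theta^2$. Using the symmetry of $W$ and $P_t$, together with $\sum_bW(a,b)\le q(a)$, we get

$$\sum_{t,a,b}\frac{W(a,b)}{P_t(a,b)}\big(w_{t+1}(a)+w_{t+1}(b)\big)\le2\Big(2T+\frac{4\Lambda}{\theta^2}\Big)=8T.\tag{6}$$

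**Combining the two bounds.** By convexity of $V$ and Cauchy–Schwarz applied to (5) and (6),

$$V(DA_T)\le\frac1T\sum_{t,y}V(v_{t+1}^y)\le\frac1{2T}\sqrt{2I(D)\cdot8T}=2\sqrt{I(D)/T}.$$

This is (2).

If instead $P_t\equiv1/2$, then $\mathbb E|u(X_{t+1})-u(X_t)|=V(u)$, and the left side of (6) is at most $4T$. This gives (3). ∎

### C. Proof of Theorem 2

The network $\hat h$ is an empirical maximizer of $g_h$, whose mean under $D$ is $1-\mathrm{err}_{DA}(h)$. By standard symmetrization, its expected excess error under $DA$ is at most $2\mathcal R_N/N$. Also, $|\mathrm{err}_D(h)-\mathrm{err}_{DA}(h)|\le d_{TV}(D,DA)$ for every $h$.

Let $T\ge1$ and $\rho=2\sqrt{\Lambda/T}$. Inequality (2) gives $V(D'A_T)\le\rho$ for every $D'$. Lemma 2 and (1) therefore give, for every $\epsilon>0$,

$$\mathcal E_N(A_T,D)\le16(c-1)\max\{1,\rho/\epsilon\}\,\mathfrak M_N(\epsilon)+2\sqrt{2\Lambda T}\,V(D).\tag{7}$$

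For (a), take $\epsilon=\rho$ and note that $2\sqrt{2\Lambda T}=4\sqrt2\,\Lambda/\rho\le6\Lambda/\rho$.

For (b), put $\delta=(c-1)\mathfrak M_N(\epsilon)$. We may assume $\delta\le1$, since excess error never exceeds $1$.

If $\epsilon^2\le4\delta$, take $T=\lceil4\delta/\epsilon^2\rceil\le8\delta/\epsilon^2$. Then $\rho/\epsilon\le\sqrt{\Lambda/\delta}$, and (7) is at most $16\sqrt{\Lambda\delta}+8\sqrt{\Lambda\delta}$.

If $\epsilon^2>4\delta$, take $T=0$. There is no distortion, and Lemma 2 applies with $\rho=1$. The excess error is at most $16\delta\max\{1,1/\epsilon\}\le16\sqrt\delta$. ∎

### D. Proof of Theorem 3

**Construction.** Let $L\in\{r^3,r^3+1\}$ be odd, and put $\epsilon=r^{-5}$ and $m=8^r$. An element of $\Gamma=\mathbb Z_L^r\times\mathbb Z_2$ consists of a *position* $j$ and a *bit*. A random *step* $\xi\in\Gamma$ adds a uniform vector in $\{\pm1\}^r$ to the position. Independently, it flips the bit with probability $\epsilon$.

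Define a random involution $S$ of $\Omega=\Gamma\times[m]$ as follows. Choose a uniform perfect matching of $[m]$. For each matched pair $i<i'$, draw an independent step $\xi$ and set

$$S(g,i)=(g+\xi,i'),\qquad S(g,i')=(g-\xi,i).$$

All probabilities are rational. Hence $S$ is uniform on a finite list $S_1,\dots,S_J$ with repetitions, and we may take $J\ge m$. Let $\Pi$ be the set of permutations of $[J]$, and define

$$\mathcal X=\Pi\times\Omega,\qquad\mathcal T_k(\pi,\omega)=(\pi,S_{\pi(k)}\omega).$$

The sampler chooses $k$ uniformly. The coordinate $\pi$ makes a given transformation act differently on different samples.

Orbits have size at most $2L^rm$, so $\Lambda=O(r\log r)$. Let $f$ be the bit, written as $\pm1$, and let $D=D_f$. Then $V(D)=2\epsilon/3$. The class $\mathcal H$ consists of $f$ and all $[-1,1]$-valued functions of the position.

**Part (a).** We first show that

$$\mathfrak M_N(\rho)\le L\rho+O(N^{-1/2}).\tag{8}$$

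Let $D'$ have densities $u_y$ and $V(D')\le\rho$. Let $\tilde u_y(j)$ be the average of $u_y$ over inputs with position $j$. Given $j$ and the position increment $\xi$, the inputs $x$ and $\mathcal Tx$ are uniform among those with positions $j$ and $j+\xi$. Jensen's inequality gives

$$\sum_y\mathbb E|\tilde u_y(j+\xi)-\tilde u_y(j)|\le2\rho.$$

A uniform element of $\mathbb Z_L^r$ can be written as a sum of $L-1$ increments, each marginally uniform on $\{\pm1\}^r$. To do so, treat the coordinates independently. Choose the number of plus signs uniformly from $\{0,\dots,L-1\}$ and order the signs at random. The sum is uniform modulo $L$ because $L$ is odd.

Summing along this path shows that $\sum_y\mathbb E|\tilde u_y-\mathbb E\tilde u_y|\le2L\rho$. Every function $h$ of the position therefore has

$$\mathbb E_{D'}[yh]\le|\mathbb E_{D'}y|+2L\rho.$$

So the best of $f$, $1$ and $-1$ has excess error at most $L\rho$. Selecting among these three proves (8).

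For $T=r^8$, both $L\rho=2L\sqrt{\Lambda/T}$ and $\Lambda V(D)/\rho$ are $O(\sqrt{\log r/r})$. Theorem 2(a) now gives part (a).

**Part (b).** Fix a sequence of transformations and repeatedly cancel equal adjacent terms. Let $n\le2^r$ be the remaining length. We follow its action on a uniform input, using the exposure argument of Broder and Shamir (1987).

Since $\pi$ is uniform, distinct indices $k$ receive involutions sampled from the list without replacement. These can be coupled with independent copies of $S$, with failure probability at most $n^2/J$.

For independent copies, reveal the matchings along the trajectory in $[m]$. While the visited values are distinct, the current value has no revealed partner in the next matching, because consecutive indices differ. That partner is uniform among at least $m-2n$ values, of which at most $n$ have been visited. Thus the trajectory is self-avoiding with probability at least $1-2n^2/m$.

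This event depends only on the matchings, and on it the $n$ steps are independent. Consequently, the displacement in $\Gamma$ is within total variation $\zeta=3\cdot2^{-r}$ of a sum of $n$ independent steps.

Let $B(x)$ contain the inputs whose position is within cyclic distance $L/40$ of that of $x$ in at least half of the coordinates. A uniform coordinate is this close with probability at most $1/16$. We may therefore take $\lambda=2^r16^{-r/2}=2^{-r}$ in Lemma 3. All memorizers are functions of the position, and every such function has correlation at most $1/3$ under $D$.

There are two cases, each for large $r$.

- If $n\ge2/\epsilon$, then $\mathbb E[f(x)f(z)]\le e^{-4}+2\zeta\le1/20$.
- If $n<2/\epsilon$, Chebyshev's inequality shows that a coordinate of the sum of steps exceeds $L/40$ in absolute value with probability at most $1600n/L^2\le3200/r$. Markov's inequality then gives $\beta\ge1-6400/r-\zeta\ge19/20$.

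In both cases, $\mathbb E[f(x)f(z)]\le\beta+1/20$. A fixed sequence is a bijection, so $\mathbb Ef(z)=0$ and $\mathbb E[yf(z)]=\frac23\mathbb E[f(x)f(z)]$. Thus (4) holds for each sequence. By linearity, it holds for every dataset-level policy of depth $2^r$, and Lemma 3 completes the proof. ∎

### E. Proof of Theorem 4

**Part (a).** For uniform $x$ and $y=x_i$, the defect is $1/r$. The hypothesis gives $\Pr[z_i\ne x_i]\le1/4$, so $\mathbb E[x_iz_i]\ge1/2$ for every $i$.

For any distribution $D'$ of $(z,y)$, pairing each input with its flip in coordinate $i$ gives

$$V(D')\ge\frac1r\sum_i|\mathbb E_{D'}[yz_i]|.$$

Let $D_\sigma$ have uniform inputs and $y=\mathrm{sign}\langle\sigma,x\rangle$, where $\sigma$ is a uniform sign vector. By symmetry, $\mathbb E_\sigma[y\sigma_i]=\gamma x_i$ with $\gamma=r^{-1}\mathbb E|\sum_i\sigma_i|$. Khintchine's inequality gives $\gamma\ge(2r)^{-1/2}$. Hence

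$$\mathbb E_\sigma V(D_\sigma A)\ge\frac\gamma r\sum_i\mathbb E[x_iz_i]\ge\frac1{\sqrt{8r}}.$$

**Part (b).** Put $B(x)=\{z:\langle x,z\rangle\ge r/20\}$. Hoeffding's inequality allows $\lambda=e^{-r/800}$. Let $\mathcal H$ consist of the functions $\pm x_i$, the constant $1$, and all memorizers. Each memorizer is supported on a set $U$ with $q(U)\le r^3e^{-r/800}$.

We use the edge-isoperimetric inequality for the cube (Harper 1964). In our notation, it states that every set $Q$ satisfies

$$V(\mathbf 1_Q)\ge\frac{q(Q)}r\log_2\frac1{q(Q)}.$$

Let $V(D)\le\rho$, and let $u$ be the density of the input law, so $V(u)\le\rho$. Put $M=e^{r/1600}$. For $s\ge M$, the set $\{u>s\}$ has measure at most $1/M$. Its measure is therefore at most $1600\,V(\mathbf 1_{u>s})$. Since $V(u)=\int_0^\infty V(\mathbf 1_{u>s})\,ds$,

$$\Pr_D[x\in U]\le Mq(U)+\int_M^\infty q(u>s)\,ds\le r^3e^{-r/1600}+1600\rho.$$

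This bounds the correlation of every memorizer, while one of the functions $\pm x_i$ has nonnegative correlation. Selecting among the $2r+1$ other members of $\mathcal H$ gives $\mathfrak M_N(\rho)=O(\rho+1/r)$.

Now fix a policy and put $s=\mathbb E\langle x,z\rangle/r$ for uniform $x$. Then $s\le\beta+1/20$. The average of $\mathbb E_{D_f}[yf(z)]$ over the $2r$ choices $f=\pm x_i$ is $2s/3$, so some choice satisfies (4).

For this $f$, we have $V(D_f)\le1/r$, and every other member of $\mathcal H$ has correlation at most $1/3$. Lemma 3 applies.

**Part (c).** Put $n=k^{14}$, $N=k^5$, $\alpha=1/(16k)$ and $\epsilon=\alpha/k$. Let $\mathcal X=\mathbb Z_n$, and let $\mathcal T$ shift by $\pm1$ uniformly. Divide the cycle into blocks of $k$ consecutive points. Call a set *sparse* if its points are at pairwise distance at least $k^2$.

Describe a network by its probability of predicting $+1$. Let $\mathcal H$ consist of the indicators of blocks, the indicators of sparse sets including the empty set, and the constant $\alpha/2$.

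If $V(D)\le\epsilon$, the input law $p$ satisfies $\sum_x|p(x+1)-p(x)|\le2\epsilon$. The arcs of length $k^2$ starting at the points of a sparse set $Q$ are disjoint. Each $p(x)$ is at most the average of $p$ on its arc plus the variation of $p$ there. Thus

$$p(Q)\le k^{-2}+2\epsilon\le2k^{-2}.$$

Every sparse set is therefore within $2k^{-2}$ of the empty set in error. Selecting among the empty set, the blocks and the constant gives $\mathfrak M_N(\epsilon)=O(k^{-2})$.

For a block $B$, let $D_B$ have label $+1$ always. Its input is uniform on $B$ with probability $\alpha$, and uniform on the cycle otherwise. Then $V(D_B)=\epsilon$. The network $\mathbf 1_B$ has accuracy at least $\alpha$. For large $k$, every other member has accuracy at most $\alpha/2$.

Fix a policy, and let $s$ be the probability that it keeps a uniform input in its own block. Averaging over blocks gives a block $B$ for which $\mathbf 1_B$ has accuracy at most $\alpha s+k/n$ under $D_BA$. We show that another network beats $\mathbf 1_B$ in training.

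- If $s\le1/4$, the constant $\alpha/2$ has augmented accuracy larger by $\Omega(1/k)$.
- If $s>1/4$, let $\psi(x)$ maximize $A(x,\cdot)$ within the block of $x$. Then $\mathbb E_qA(x,\psi(x))\ge s/k>4\alpha$. Consider the training inputs drawn from the uniform component of $D_B$. With probability $1-O(N^2k^2/n)=1-o(1)$, they are at pairwise distance above $2k^2$, so their images under $\psi$ form a sparse set. Its augmented training accuracy is at least an average of $N$ independent variables in $[0,1]$ with mean at least $4\alpha(1-\alpha)\ge3\alpha$. This exceeds the mean for $\mathbf 1_B$ by $\Omega(1/k)$.

In both cases, the empirical averages fluctuate by $O(N^{-1/2})=o(1/k)$. With probability at least $1/2$, training therefore does not return $\mathbf 1_B$. The expected excess error is at least $\alpha/4=1/(64k)$. ∎
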